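# Incremental Flow Is Hard: A Proof by One Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartline and Sharp proved that the max ratio version of integral incremental flow is NP-complete, even with two levels and unit capacities. This paper gives a short, self-contained proof in which the analysis of flow paths is replaced by counting the edges of one cut. The proof covers directed and undirected networks together. In both cases it also shows that an $n^{\epsilon-1}$-approximation is NP-hard on $n$-vertex networks, for every fixed $\epsilon\in(0,1)$. A small change to the construction shows that fractional flow is NP-hard to $\alpha$-approximate for fixed $\alpha>6/7$ in undirected networks where each edge may be used in only one direction. All of these results hold with two levels and unit capacities.

**keywords** Incremental Flow, Maximum Flow, Disjoint Paths, NP-Completeness, Hardness of Approximation

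## 1 Introduction

In incremental flow, the capacities of a network grow from one level to the next, and flow that has been sent cannot be withdrawn. Hartline and Sharp [4] introduced this model and asked what fraction of the maximum flow can be achieved at all levels at once. Their main theorem [4, Theorem 3.1] says that the question is NP-hard for integral flows, although each level by itself is easy.

Their reduction from 3-SAT sends one path through a series of clause gadgets and a second path through a series of variable gadgets. The difficulty is that the second path may stray onto edges meant for the first. They prevent this with connector edges, and then trace both paths by means of four observations and an induction. The undirected case needs another clause gadget, and their inapproximability results need further constructions.

Similar questions have been studied for pairs of disjoint paths. Li, McCormick and Simchi-Levi [7] prove NP-completeness when the two paths have different edge costs. Guo and Shen [3] do so for minimizing the length of the shorter path in an undirected graph, correcting earlier proofs. Keslassy and Orda [6] show that it is NP-complete to find two edge-disjoint paths in an undirected graph when one of them must avoid given edges, which is a two-level flow problem in different language. Their reduction passes through the vertex-disjoint version and relies on the hardness of paths avoiding forbidden pairs, a problem that goes back to [2].

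Our simplification is to let the flow stray. For a formula with $p$ variables, at most $2p$ additional units can get around a falsified clause, so we ask for more than $2p$. We need no gadgets to confine the flow and no intermediate problem, and we never determine where the level 2 flow goes. Because the bound is a count of edges, it does not depend on their directions. One lemma therefore gives hardness and inapproximability for both kinds of network. Figure 1 lists the results.

The ingredients of the network are not new. Encoding an assignment by a chain of pairs of parallel paths is due to Even, Itai and Shamir [1]. From [4] we take the series arrangement of the clauses and the use of one level 1 path to block many level 2 paths. Our contribution is to use this blocking to make the control of stray flow unnecessary. The only hardness result we assume is that satisfiability with at most three literals per clause (3-SAT) is NP-complete [5].

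| | Stated in [4] | Proved here (two levels, unit capacities) |
|---|---|---|
| Integral, directed | NP-complete; no $\omega(n^{-1})$ approx.† | NP-complete; no $n^{\epsilon-1}$ approx. |
| Integral, undirected | NP-complete; no approx. $>\frac12$ with two levels; no $\omega(n^{-1/3})$ approx. with three | NP-complete; no $n^{\epsilon-1}$ approx. |
| Fractional, unidirectional | NP-complete with three levels and general capacities; open with two levels or unit capacities | NP-hard; no constant approx. $>\frac67$ |

Figure 1: Approximation bounds assume $P\ne NP$. †: see the remark closing Section 3.2.

## 2 Incremental Flow

### 2.1 Incremental Flow Networks

We use the notation of [4]. A *two-level network* is a graph on $n$ vertices with a source $s$, a sink $t$, and capacity functions $c_1\le c_2$. An *incremental flow* is a pair of $s$-$t$ flows $f_1,f_2$ such that $f_i$ respects $c_i$ and $f_1\le f_2$ on every edge. It is an $(a_1,a_2)$ *flow* if its values are $|f_1|=a_1$ and $|f_2|=a_2$. An edge $e$ is called a $(c_1(e),c_2(e))$ *edge*. A network is *simple* if it has only $(1,1)$ edges and $(0,1)$ edges.

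In an undirected network, each edge has a flow in each direction. The capacity bounds their sum, and $f_1\le f_2$ is required in each direction. The flow is *unidirectional* if no edge is used in both directions. Integral flows in simple networks are always unidirectional.

### 2.2 The Incremental Flow Problem

Let $f_i^*$ be a maximum flow for $c_i$. The *ratio* of an incremental flow is $\min_i |f_i|/|f_i^*|$. The *max ratio* problem asks for a flow attaining the largest ratio $r^*$, and the *$r$-ratio* problem asks whether $r^*\ge r$. An $\alpha$-approximation returns a flow of ratio at least $\alpha r^*$.

Hardness for two levels extends to more levels by repeating $c_2$. It also extends to the version with arbitrary demands $d_i$ in place of $|f_i^*|$, since maximum flows can be computed in polynomial time.

## 3 Integral Flows

### 3.1 Hardness

**Theorem 3.1** *For every fixed rational $r\in(0,1]$, the $r$-ratio problem with integral flow is NP-complete on simple two-level networks, both directed and undirected.*

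Let $\Phi$ be a 3-SAT formula with variables $x_1,\dots,x_p$ and nonempty clauses $C_1,\dots,C_q$. By appending a clause consisting of one new variable, we may assume that $C_q$ has a single literal. For a positive integer $N$, we build the following network. Its undirected version is obtained by ignoring directions.

**The $(1,1)$ Edges** Take vertices $s,u_0,\dots,u_p,t$ and edges $s\to u_0$ and $u_p\to t$. For each literal $\ell\in\{x_i,\bar x_i\}$, add a path $P_\ell$ from $u_{i-1}$ to $u_i$ through $2Nq$ new vertices. Divide these vertices into consecutive *segments* $1,\dots,q$ of $2N$ vertices each.

**The $(0,1)$ Edges** Put $w_0=s$ and $w_q=t$, and take new vertices $w_1,\dots,w_{q-1}$. Whenever $\ell\in C_j$, write segment $j$ of $P_\ell$ as $y_1,z_1,\dots,y_N,z_N$, and add the edges $w_{j-1}\to y_h$ and $z_h\to w_j$ for $1\le h\le N$. See Figure 2.

```
           w(j-1)      w(j-1)      w(j-1)
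             |           |           |
             v           v           v
   ... ---> y1 -> z1 -> y2 -> z2 -> y3 -> z3 ---> ...
                   |           |           |
                   v           v           v
                  w(j)        w(j)        w(j)
```

Figure 2: Segment $j$ of $P_\ell$ for $\ell\in C_j$ and $N=3$. Horizontal edges are $(1,1)$ edges and vertical edges are $(0,1)$ edges. Equal labels denote the same vertex.

Each literal of $C_j$ thus provides $N$ edge-disjoint *routes* $w_{j-1}\to y_h\to z_h\to w_j$. Choosing any one literal from each clause and concatenating their routes gives $N$ edge-disjoint $s$-$t$ paths. The sink meets one $(1,1)$ edge and $N$ other edges. Hence

$$|f_1^*|=1,\qquad N\le |f_2^*|\le N+1. \tag{1}$$

**Lemma 3.2** *For integral flow in either version of the network, $r^*=1$ if $\Phi$ is satisfiable, and $r^*\le(2p+1)/N$ otherwise.*

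*Proof.* [Satisfiable] Fix a satisfying assignment. At level 1, send one unit from $s$ to $t$ along the paths of the false literals. At level 2, add $N$ units along the routes of one true literal from each clause. This is a $(1,N+1)$ flow, and it has ratio 1 by (1).

[Unsatisfiable] Consider a flow of positive ratio, so that $|f_1|=1$. The net amounts that $f_1$ sends along $P_{x_i}$ and $P_{\bar x_i}$ lie in $\{-1,0,1\}$ and sum to 1. Thus $f_1$ is a single path $Q$ that uses exactly one of $P_{x_i},P_{\bar x_i}$ for each $i$. Make the literals whose paths it uses false. Some clause $C_j$ then has only false literals. Let $X$ consist of

- the vertices $w_0,\dots,w_{j-1}$,
- the segments numbered less than $j$, on all paths $P_\ell$, and
- the neighbors of $w_{j-1}$ in segment $j$ of $P_\ell$, for each $\ell\in C_j$.

Then $s\in X$ and $t\notin X$. No $(0,1)$ edge crosses this cut, because each joins some $w_i$ to a segment vertex that we placed on the same side as $w_i$.

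The $(1,1)$ edges outside $Q$ lie on the $p$ paths of the true literals. None of these literals is in $C_j$, so $X$ meets each such path only in the consecutive segments $1,\dots,j-1$. At most two edges of each such path therefore cross the cut.

Since $f_1$ saturates $Q$, the flow $f_2-f_1$ uses no edge of $Q$, and so its value is at most $2p$. Hence $|f_2|\le 2p+1$, and the bound follows from (1). $\square$

To prove Theorem 3.1, take $N=\lceil(2p+2)/r\rceil$. The network has polynomial size, and by Lemma 3.2 we have $r^*\ge r$ exactly when $\Phi$ is satisfiable. The problem is in NP because the flows themselves are a certificate. $\square$

**Remark** The directed instances in [4] have $|f_1^*|=1$ and $|f_2^*|=2$. This is not part of the theorem, but the same cut gives hardness of the 1-ratio problem for such instances too.

Take $N=1$ and number the segments of each path in the reverse order $q,\dots,1$. Stretch each of $u_1,\dots,u_{p-1}$ into a $(1,1)$ edge, like the connectors of [4], so that incoming paths end at its tail and outgoing paths start at its head. A satisfiable formula gives a $(1,2)$ flow as before. For an unsatisfiable formula, add these tails and $u_p$ to $X$. The new edges lie on $Q$, and the path of a true literal enters $X$ but never leaves it. So $|f_1|=1$ forces $|f_2|=1$.

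Finally, if the network has $|f_2^*|=1$, then $\Phi$ is unsatisfiable. In that case the reduction outputs a fixed no-instance from [4]: a $(1,1)$ path $s\to u\to v\to t$ with $(0,1)$ edges $s\to v$ and $u\to t$.

### 3.2 Inapproximability

Hardness of approximation requires only a larger $N$.

**Theorem 3.3** *For every fixed $\epsilon\in(0,1)$, integral max ratio is NP-hard to $n^{\epsilon-1}$-approximate on simple two-level networks, both directed and undirected.*

*Proof.* Take $N=(25p^2q)^{\lceil 1/\epsilon\rceil}$, which is polynomial in the size of $\Phi$. The network has $n=4pqN+p+q+2\le 8pqN$ vertices, so

$$(2p+1)\,n^{1-\epsilon}\le 24p^2q\,N^{1-\epsilon}<N.$$

Thus $n^{\epsilon-1}>(2p+1)/N$, and an $n^{\epsilon-1}$-approximation separates the two cases of Lemma 3.2. $\square$

For undirected networks, this strengthens both parts of [4, Theorem 3.6]. For directed networks, the greedy $\frac1n$-approximation of [4, Theorem 3.5] shows that the exponent is best possible unless $P=NP$.

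**Remark** The directed bound in [4, Theorem 3.4] is stated for every factor $g\in\omega(1/n)$. The argument there, like ours, produces a gap proportional to $N$ on $\Theta(N)$ vertices, with constants depending on the formula. Either argument is a polynomial reduction only when a polynomially bounded $N$ suffices, which fails for $g=(\log n)/n$. We therefore claim only the factors $n^{\epsilon-1}$.

## 4 Fractional Flows

Fractional max ratio can be solved by linear programming in directed networks, and also in undirected networks if edges may be used in both directions [4, Theorem 4.1]. For unidirectional flow, [4] reports hardness with three levels and general capacities, and leaves the two-level and simple cases open. The cut of Lemma 3.2 settles these cases once half of the routes are reversed.

**Theorem 4.1** *Fix $\alpha\in(\frac67,1]$. For unidirectional fractional flow on simple two-level undirected networks, the $\alpha$-ratio problem is NP-hard, and max ratio is NP-hard to $\alpha$-approximate.*

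*Proof.* Take the undirected network of Section 3.1 with $N$ even. For each even $h$, join $w_{j-1}$ to $z_h$ and $w_j$ to $y_h$ in place of the original two edges, so that the route becomes $w_{j-1},z_h,y_h,w_j$. The routes remain edge-disjoint. Hence (1) still holds, and a satisfiable formula still gives a unidirectional $(1,N+1)$ flow, which has ratio 1.

Suppose that $\Phi$ is unsatisfiable, and consider a flow of ratio $r\in(0,1]$. By conservation, $f_1$ sends the same net amount along every edge of a path $P_\ell$, measured forward from $u_{i-1}$ to $u_i$. The amounts for $x_i$ and $\bar x_i$ sum to $|f_1|\ge r$. For each variable, choose one literal whose amount is at least $r/2$ and make it false. On every edge of its path, $f_2$ sends between $r/2$ and 1 forward, and therefore nothing backward.

Choose a clause $C_j$ with only false literals, and define $X$ as in Lemma 3.2. Again no $(0,1)$ edge crosses the cut, and neither does $u_pt$. The remaining edges contribute to the net flow of $f_2$ out of $X$ as follows.

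1. The edge $su_0$ contributes at most 1.
2. A path $P_\ell$ with $\ell\notin C_j$ has at most two crossing edges, so it contributes at most 2.
3. A path $P_\ell$ with $\ell\in C_j$ starts and ends outside $X$. It leaves $X$ exactly $N/2+1$ times, namely from $y_1,y_3,\dots,y_{N-1}$ and $z_N$, and it enters equally often. Each exit carries at most 1 out, and each entry carries at least $r/2$ in. The path therefore contributes at most $\frac N2(1-\frac r2)+1$.

There are $2p$ paths, at most three of which are of the last kind. With (1), this gives

$$rN\le|f_2|\le 1+4p+\frac{3N}{2}\Bigl(1-\frac r2\Bigr),$$

and so

$$r\le\frac67+\frac{4(4p+1)}{7N}\le\frac67+\frac{3p}{N}.$$

Let $N$ be the least even integer exceeding $3p/(\alpha-\frac67)$. Then $r^*=1$ if $\Phi$ is satisfiable and $r^*<\alpha$ otherwise, which proves both claims. $\square$

## References

[1] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5(4):691–703, 1976.

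[2] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2(3):227–231, 1976.

[3] L. Guo and H. Shen. On finding Min-Min disjoint paths. *Algorithmica*, 66(3):641–653, 2013.

[4] J. Hartline and A. Sharp. Incremental flow. Department of Computer Science, Cornell University, March 2005. Theorem numbers and open cases refer to this version.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[6] M. Keslassy and A. Orda. Establishing multiple survivable connections (extended version). arXiv:1605.04434, 2016.

[7] C.-L. Li, S. T. McCormick, and D. Simchi-Levi. Finding disjoint paths with different path-costs: Complexity and algorithms. *Networks*, 22(7):653–667, 1992.
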